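# SAMPLING REVEALS A BERNOULLI PROCESS: A PROOF WITHOUT ENTROPY

Claude

*Autonomous unpublished manuscript*

Ornstein and Weiss showed that a single scheme recovers every Bernoulli process from one sample path, almost surely and in the $\bar d$-metric. The scheme strings together empirical blocks whose length tends to infinity more slowly than the logarithm of the sample size. We give a short proof of their theorem for values in any separable metric space, in discrete and in continuous time, including its robustness under small errors. The proof rests on Birkhoff's theorem and Hoeffding's inequality. It uses neither entropy nor the isomorphism theory.

## 1. Statement of the results.

**1.1. *Introduction.*** Suppose that we watch a stationary process $X$ whose law is unknown, and that after $n$ observations we must name a stationary process as our guess. If $X$ is ergodic, the ergodic theorem lets us approximate any fixed finite-dimensional distribution. Ornstein and Weiss [9] proved much more for $B$-processes: the guesses can be made to converge in $\bar d$, which controls all time scales at once.

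Their proof shows that the guesses have nearly the right entropy, and then appeals to the theorem that $B$-processes are finitely determined. Both steps can be avoided. The guess is a Lipschitz function of the sample, so it is enough to test the scheme on a $\bar d$-dense family of processes. We use finitely dependent processes, for which the test is elementary.

**1.2. *The distance.*** All processes take values in a separable metric space $(T,d)$. We replace $T$ by its completion and $d$ by $\min(d,1)$, and we extend stationary processes to negative times. Put

$$\bar d(X,Y)=\inf E\,d(x_0,y_0),$$

the infimum being over stationary couplings of $X$ and $Y$. The distance used in [9], which we call $\bar d_*$, is the infimum of the $\varepsilon$ for which some stationary coupling has $\Pr\{d(x_0,y_0)>\varepsilon\}\le\varepsilon$. Both are metrics, and $\bar d_*^{\,2}\le\bar d\le2\bar d_*$, so they have the same convergent sequences. The same definitions apply in continuous time.

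**1.3. *$B$-processes.*** In discrete time, [9] offers two definitions.

(a) $X$ is a function on a Bernoulli shift: $x_i=f(\sigma^iu)$, where $u=\{u_i\}$ is i.i.d., $\sigma$ is the shift and $f$ is measurable.

(b) $X$ is a $\bar d$-limit of stationary, irreducible, aperiodic, finite-state Markov processes of finite order.

The equivalence of the two belongs to Ornstein's theory [7]. We do not use it: our proof works directly from either definition. As in [9], a measurable stationary process $\{x_t\}_{t\in\mathbb R}$ is called $B$ if $\{x_{j\Delta}\}_{j\in\mathbb Z}$ is $B$ for every $\Delta>0$.

**1.4. *The theorems.*** A *guessing scheme* $S$ assigns a stationary process $S^{(n)}(\xi)$ to the first $n$ observations $\xi_1,\dots,\xi_n$ of a sequence $\xi$. In continuous time, $S^{(n)}(\xi)$ depends on $\{\xi_t:0\le t\le n\}$.

**THEOREM 1** (Ornstein and Weiss). *Let $S$ be any of the schemes of Section 1.5, and let $X$ be a discrete-time $B$-process with values in $T$. Then almost every realization $\xi$ of $X$ has the following properties.*

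(i) $\lim_n\bar d(S^{(n)}(\xi),X)=0$.

(ii) *If $\delta>0$ and $\xi'$ is any sequence such that $\{i\ge1:d(\xi_i,\xi'_i)>\delta\}$ has upper density at most $\delta$, then $\limsup_n\bar d_*(S^{(n)}(\xi'),X)\le\delta$.*

**THEOREM 2** (Ornstein and Weiss). *There is a guessing scheme for which* (i) *and* (ii) *hold for every continuous-time $B$-process with values in $T$. Here $\xi'$ is a measurable path, and density refers to Lebesgue measure.*

**1.5. *The scheme.*** Fix block lengths $k=k(n)\le n$ with

$$k\to\infty,\qquad k/\log n\to0. \tag{1}$$

In [9], $k(n)=k$ for $L(k)\le n<L(k+1)$, where $L$ grows faster than every exponential. Every such choice satisfies (1).

For each $k$, fix also a stationary random set $\tau\subset\mathbb Z$ whose points are at least $k$ apart, in such a way that $\lambda=\Pr\{0\in\tau\}$ satisfies $\lambda k\to1$. Note that $\lambda k\le1$. Put $N=n-k+1$ and fix a point $o\in T$.

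*Step 1:* Given $\tau$, choose independent indices $I_t$, $t\in\tau$, each uniform on $\{1,\dots,N\}$.

*Step 2:* Put $z_{t+j}=\xi_{I_t+j}$ for $t\in\tau$ and $0\le j<k$. Put $z_i=o$ at any remaining sites.

The guess $S^{(n)}(\xi)$ is the law of the stationary process $\{z_i\}$.

If $\tau$ is a uniformly chosen coset of $k\mathbb Z$, this is the independent concatenation of empirical $k$-blocks used in [9]. If $\tau$ is a stationary renewal process with gaps $k$ and $k+1$, it is their variant with random spacers.

**1.6. *Earlier work.*** The scheme is that of Ornstein and Weiss, as are its robustness (Lemma 1 below) and the passage from discrete to continuous time. In Section 1.6 of [9] they remark, without details, that definition (a) would allow the scheme to be based on the independent case of their sharpened Shannon–McMillan theorem. That remark is the closest antecedent of this paper. Our argument needs no case of that theorem.

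The subject was pursued by Ornstein and Shields [8]. The account in Shields's book [12] again works with entropy and finitely determined processes. Marton and Shields [5] proved convergence of empirical block distributions in total variation for weak Bernoulli processes, and the first step of our Lemma 2 is an easy special case. Csiszár and Talata [1] obtained rates in $\bar d$ under positivity and continuity hypotheses. O'Connor, McGoff and Nobel [6] used Lipschitz bounds for block estimators to estimate optimal joinings of ergodic processes, with block lengths that depend on the processes.

The remaining devices are also familiar. Steps 1 and 2 are the block bootstrap of Künsch [3]. Splitting a finitely dependent sequence into residue classes is in Hoeffding [2]. The second step of Lemma 2 is the simplest instance of Shields's almost block independence [11]. The Markov case of Lemma 3 is Doeblin's coupling [4], run from the past as in [10]. Our contribution is the observation that these elementary pieces prove the whole theorem.

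## 2. Finitely dependent processes.

We first record that the guess is a Lipschitz function of the sample.

**LEMMA 1.** *For any two sequences $\xi,\xi'$ there is a stationary coupling $\{(z_i,z_i')\}$ of $S^{(n)}(\xi)$ and $S^{(n)}(\xi')$ such that, for every measurable $c\ge0$ on $T\times T$ vanishing on the diagonal,*

$$E\,c(z_0,z_0')\le\frac1N\sum_{i=1}^nc(\xi_i,\xi_i').$$

**PROOF.** Use the same $\tau$ and the same indices $I_t$ for both guesses. Then

$$E\,c(z_0,z_0')=\frac\lambda N\sum_{j=0}^{k-1}\sum_{i=1}^Nc(\xi_{i+j},\xi'_{i+j}).$$

Each subscript occurs at most $k$ times, and $\lambda k\le1$. □

In particular $\bar d(S^{(n)}(\xi),X)$ is a continuous function of $(\xi_1,\dots,\xi_n)$, so it is measurable.

A stationary process $Y$ is *$m$-dependent* if $\{y_i:i\le0\}$ is independent of $\{y_i:i>m\}$. Let $\mathscr F$ be the class of finite-valued stationary processes that are $m$-dependent for some $m$.

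We shall use Hoeffding's inequality [2]: the average of $q$ i.i.d. $\{0,1\}$-valued variables exceeds its mean by more than $\delta$ with probability at most $e^{-2q\delta^2}$. We write $\|\nu-\mu\|=\max_C(\nu(C)-\mu(C))$ for the total variation distance on a finite set.

**LEMMA 2.** *If $Y\in\mathscr F$, then $\bar d(S^{(n)}(\eta),Y)\to0$ for almost every realization $\eta$ of $Y$.*

**PROOF.** Let $Y$ be $m$-dependent with values in the finite set $A$. Take $n$ so large that $\ell=k-m$ is positive, and call

$$w_t(y)=(y_t,\dots,y_{t+\ell-1})$$

the *core* of the sequence $y$ at $t$. Let $\mu$ be the law of a core of $Y$, and let $\hat\mu$ be the empirical distribution of $w_1(\eta),\dots,w_N(\eta)$. We use the following consequence of $m$-dependence twice:

$(*)$ *Cores of $Y$ at positions at least $k$ apart are independent, each with law $\mu$.*

1\. *The sample reveals $\mu$.* Split $\{1,\dots,N\}$ into its $k$ residue classes modulo $k$. Each has at least $q=\lfloor N/k\rfloor$ elements. If $\|\hat\mu-\mu\|>\delta$, then for some $C\subset A^\ell$ and some class, the frequency of $C$ among the cores of that class exceeds $\mu(C)+\delta$. By $(*)$ and Hoeffding's inequality,

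$$\Pr\{\|\hat\mu-\mu\|>\delta\}\le k\,2^{|A|^k}e^{-2q\delta^2}.$$

By (1), $|A|^k=n^{o(1)}$ and $q=n^{1-o(1)}$, so these bounds are summable in $n$. The Borel–Cantelli lemma gives $\|\hat\mu-\mu\|\to0$ almost surely.

2\. *Knowing $\mu$ is enough.* Fix $\eta$. There is a random pair $(W,I)$, with $W$ of law $\mu$ and $I$ uniform on $\{1,\dots,N\}$, such that

$$\Pr\{w_I(\eta)\ne W\}=\|\hat\mu-\mu\|.$$

To get it, couple $\mu$ and $\hat\mu$ maximally, and choose $I$ uniformly among the positions at which the second word occurs in $\eta$.

Let $Y'$ be a copy of $Y$ independent of $\tau$. Given $Y'$ and $\tau$, draw the $I_t$, $t\in\tau$, independently, giving $I_t$ the conditional law of $I$ given $W=w_t(Y')$. By $(*)$, conditionally on $\tau$ the pairs $(w_t(Y'),I_t)$ are independent copies of $(W,I)$. In particular the $I_t$ are independent and uniform, so the process $Z$ built from them and $\eta$ has law $S^{(n)}(\eta)$. The construction commutes with the shift, so $(Z,Y')$ is a stationary coupling.

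With probability $\lambda\ell$ the origin lies in an interval $[t,t+\ell)$ with $t\in\tau$. In that case $z_0=y_0'$ unless $w_{I_t}(\eta)\neq w_t(Y')$. Therefore

$$\bar d(S^{(n)}(\eta),Y)\le1-\lambda\ell+\|\hat\mu-\mu\|. \tag{2}$$

Since $\lambda\ell\to1$, step 1 finishes the proof. □

## 3. General $B$-processes and flows.

**LEMMA 3.** *Under either definition of Section 1.3, a discrete-time $B$-process is a $\bar d$-limit of processes in $\mathscr F$.*

**PROOF.** (a) Since $T$ is separable, $f$ can be approximated in mean by a finite-valued function. Approximating the level sets of that function, we find a finite-valued $g$, depending only on $u_{-r},\dots,u_r$ for some $r$, with $E\,d(f(u),g(u))$ as small as we like. The process $y_i=g(\sigma^iu)$ is $2r$-dependent, and it is coupled with $X$ through $u$.

(b) Passing to blocks, we need only approximate $x_i=\phi(v_i)$, where $\{v_i\}$ is a stationary, irreducible, aperiodic Markov chain on a finite set. Realize the chain, in a jointly stationary way, as $v_i=F_i(v_{i-1})$. Here the $F_i$ are i.i.d. random maps, each of which moves the states independently of one another according to the transition matrix. Fix a state $v^*$ and put

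$$y_i=\phi\bigl(F_i\circ\cdots\circ F_{i-m+1}(v^*)\bigr).$$

This process is $m$-dependent. Two trajectories driven by the maps move independently until they meet, and stay together afterward. Some power of the transition matrix is strictly positive, so the probability that they have not met after $m$ steps tends to $0$, uniformly in their starting states. Hence $\Pr\{x_0\ne y_0\}\to0$ as $m\to\infty$. □

**PROOF OF THEOREM 1.** We use only that $X$ lies in the $\bar d$-closure of $\mathscr F$. Given $\varepsilon>0$, take a stationary coupling of $X$ with some $Y\in\mathscr F$ such that $E\,d(x_0,y_0)<\varepsilon$, and let $(\xi,\eta)$ be a realization of it. By Lemma 1 and the triangle inequality,

$$\bar d(S^{(n)}(\xi),X)\le\frac1N\sum_{i=1}^nd(\xi_i,\eta_i)+\bar d(S^{(n)}(\eta),Y)+\varepsilon. \tag{3}$$

Since $N/n\to1$, Birkhoff's theorem shows that the first term on the right converges almost surely to a random variable with mean less than $\varepsilon$. The coupling need not be ergodic for this. The second term tends to $0$ almost surely by Lemma 2. Thus

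$$E\Bigl[\limsup_n\bar d(S^{(n)}(\xi),X)\Bigr]\le2\varepsilon.$$

The left side depends only on the law of $X$, so it is $0$. This proves (i).

For (ii), apply Lemma 1 with $c$ the indicator of $\{d>\delta\}$. It gives $\limsup_n\bar d_*(S^{(n)}(\xi'),S^{(n)}(\xi))\le\delta$, and (ii) follows from (i). □

**PROOF OF THEOREM 2.** 1. Let $T^*$ be the space of measurable maps $[0,1)\to T$, modulo null sets, with the metric $\int_0^1d(a(s),b(s))\,ds$. It is separable. Cutting a path $\xi$ at the integers gives a sequence $\xi^*$ in $T^*$, namely $\xi_i^*(s)=\xi_{i-1+s}$. In this way $X$ yields a stationary discrete-time process $X^*$.

Conversely, given a stationary $T^*$-valued process $Z$, lay its terms end to end and translate the result by an independent uniform point of $[0,1)$. This yields a stationary continuous-time process $Z^\flat$, and $(X^*)^\flat$ has the law of $X$. Applying the same translation to both sides of a coupling shows that

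$$\bar d(Z^\flat,X)\le\bar d(Z,X^*). \tag{4}$$

Our guess is $S^{(n)}(\xi^*)^\flat$, where $S$ is a scheme of Section 1.5 for $T^*$. When $\tau$ is a random coset of $k\mathbb Z$, this is the scheme of [9, Section 3, Theorem 4].

2\. We check that $X^*$ lies in the closure of the class $\mathscr F$ for $T^*$. For a positive integer $p$, put $\tilde x_t=x_{\lfloor pt\rfloor/p}$. Then

$$\bar d(X^*,\tilde X^*)\le\sup_{0\le s\le1/p}E\,d(x_0,x_s).$$

The right side tends to $0$ as $p\to\infty$. Indeed $E\,d(x_0,x_s)=E\int_0^1d(x_t,x_{t+s})\,dt$, and translation of a measurable path is continuous in measure.

By Lemma 3, the $B$-process $\{x_{j/p}\}$ is as close as we like to some $Y\in\mathscr F$. Put $\tilde y_t=y_{\lfloor pt\rfloor}$. Then $\tilde Y^*$ is stationary, finite-valued and finitely dependent, and $\bar d(\tilde X^*,\tilde Y^*)\le\bar d(\{x_{j/p}\},Y)$. This proves the claim.

3\. The proof of Theorem 1 now applies to $X^*$, and (4) gives (i). For (ii), use Lemma 1 on $T^*$, taking for $c(a,b)$ the measure of $\{s:d(a(s),b(s))>\delta\}$. After the common translation, the two guesses differ by more than $\delta$ at time $0$ with probability at most $\delta+o(1)$. We conclude as before. □

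## 4. Concluding remarks.

1\. If $X$ is given as a function on a flow whose time-one map is a Bernoulli shift, then $X^*$ satisfies definition (a), and step 2 of the last proof can be omitted.

2\. The sharpened Shannon–McMillan theorem of [9] is of interest in itself, and we have not reproved it. It allows longer blocks when the entropy is known, and our argument allows them too, at the cost of two classical facts.

Let $T$ be finite, and let $X$ be a $B$-process of entropy $h>0$. Replace (1) by the conditions $k\to\infty$ and $k\le(\log_2n)/h$. Fix $0<\varepsilon<1$. Entropy is $\bar d$-continuous on a finite alphabet [12], so in (3) we may take $Y$ with entropy less than $(1+\varepsilon)h$. In Lemma 2, use cores of length $\ell=\lfloor(1-\varepsilon)k\rfloor$, which satisfy $(*)$ for large $n$.

By the ordinary Shannon–McMillan theorem [12], $\mu$ gives mass $1-o(1)$ to a set $G$ of at most $2^{(1+\varepsilon)h\ell}\le n^{1-\varepsilon^2}$ words. Moreover,

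$$\|\hat\mu-\mu\|\le\mu(G^c)+\max_{C\subset G}\bigl(\mu(C)-\hat\mu(C)\bigr).$$

The union bound in step 1 therefore needs only $2^{|G|}$ sets, and it remains summable. Now (2) gives $\limsup_n\bar d(S^{(n)}(\eta),Y)\le\varepsilon$ almost surely. The proof of Theorem 1 goes through with $3\varepsilon$ in place of $2\varepsilon$.
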